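# The limits of approximate confidence distribution computing: Sharp coverage bounds and the value of the acceptance rate

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Approximate confidence distribution computing (ACC) gives asymptotically valid confidence limits whether or not its summary statistic is sufficient. We determine how accurate these limits can be made for a scalar parameter, a sample mean as summary, smooth IID models with exponentially decaying densities, and vanishing tolerance. Suppose that the map from the parameter to the mean is known only through the simulator. Then every one-sided limit that is computed from the raw data and any number of accepted draws, and has the usual normal limit law, has asymptotic worst-case coverage error at least
$$\frac{\phi(z)}{2\sqrt n}\sqrt{(\beta-\gamma^2-1)(1/e-1)}.$$
Here $z$ is the normal quantile of the level, $\gamma$ and $\beta$ are the skewness and kurtosis of the data, and $e$ is the efficiency of the summary. The constant is attained. When the map is known, the same constant governs the quantiles of any asymptotically normal ACC output whose proposal is computed from the data alone. The obstruction disappears if one also uses the acceptance rate. At any fixed level above one half, the error can then be made $O(n^{-J})$ for any prescribed $J$, with no first-order loss of precision. In natural exponential families the data and accepted draws already achieve this.

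**KEY WORDS:** Approximate Bayesian computing; Confidence distribution; Data-dependent prior; Likelihood principle; Minimax lower bound.

## 1. Introduction

Approximate Bayesian computing (ABC) replaces evaluation of a likelihood by simulation. Thornton and Xie (2017) proposed a frequentist version, ACC, in which the prior gives way to a proposal $r_n$ that may depend on the data. Given a summary statistic $S_n$ with observed value $s_{\rm obs}$, the algorithm repeats two steps until $N$ values have been kept.

[Step 1] Draw $\theta^*$ from $r_n$.

[Step 2] Run the simulator at $\theta^*$, and keep $\theta^*$ if the simulated summary lies within $\varepsilon$ of $s_{\rm obs}$.

Their large sample theory shows that, as $\varepsilon\to0$ and $n\to\infty$, the kept values yield a confidence distribution even when $S_n$ is not sufficient. On this account a poor summary costs precision but not coverage, and the acceptance rate measures only computing cost.

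The freedom to choose $r_n$ from the data, and to transform the output afterwards, suggests that the guarantee could be improved to higher order. We show that, in the worst case, it cannot be. An inefficient summary forces a coverage error of order $n^{-1/2}$, with a constant fixed by the information lost. We also show that the acceptance rate supplies what the accepted draws lack.

### 1.1 Coverage Error

Fix $\alpha\in(1/2,1)$ and let $z=\Phi^{-1}(\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The coverage error of an upper confidence limit $U_n$ is
$$\mathrm{err}_n=P(\theta_0\le U_n)-\alpha .$$
Lower limits are treated symmetrically. One-sided errors are the relevant ones for a confidence distribution, since each of its quantiles is meant to be a confidence limit (Xie and Singh, 2013). We call $U_n$ *standard* if $(U_n-\theta_0)/\mathrm{se}_n\to N(z,1)$ in distribution, where $\mathrm{se}_n$ is the asymptotic standard error of the estimator based on $S_n$. The Bernstein–von Mises theorem for ACC produces standard limits.

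### 1.2 What ACC Learns from the Simulator

Let $f_n(s;\theta)$ be the density of $S_n$, called the $s$-likelihood. As in the theorems of Thornton and Xie (2017), we let $\varepsilon\to0$ for each $n$. An accepted draw then has density
$$q_n(\theta)=r_n(\theta)f_n(s_{\rm obs};\theta)/a_n,\qquad a_n=\int r_n(\theta)f_n(s_{\rm obs};\theta)\,d\theta ,$$
and the acceptance probability is $2\varepsilon a_n+o(\varepsilon)$. The accepted draws therefore depend on the simulator only through
$$L_n(\theta)=f_n(s_{\rm obs};\theta)\big/\sup\nolimits_{\theta'}f_n(s_{\rm obs};\theta').$$

**Definition 1:** A limit $U_n$ is *draw-based* if it is a measurable function of the raw data, the entire function $L_n$, and independent randomization.

This includes proposals fitted to the data or to earlier accepted draws, importance weights, reflection about the maximizer of the $s$-likelihood, and any other processing of the draws. It allows $N=\infty$. If the acceptance rate is also recorded and $r_n>0$, one learns the unnormalized function $f_n(s_{\rm obs};\cdot)=a_nq_n/r_n$.

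Under the conditions of Section 1.4, and with $b$ defined in (1), the attainable worst-case errors of standard limits are as follows.

| Information used | Natural exponential families | Inefficient summaries |
|---|---|---|
| Data and accepted draws | $O(n^{-J})$ for any $J$ | $\phi(z)\,b\,n^{-1/2}$, and no better |
| These and the acceptance rate | $O(n^{-J})$ for any $J$ | $O(n^{-J})$ for any $J$ |

### 1.3 Related Work

The closest work is that of Thornton and Xie (2017) and its development by Thornton, Li and Xie (2022). Outside pivotal models their guarantees are of first order, as are those for ABC in Frazier et al. (2018) and Li and Fearnhead (2018).

When the model is available analytically, much more is known. Lindley (1958) showed that a fixed prior gives exact confidence only in transformed location models. Welch and Peers (1963) obtained error $O(n^{-1})$ from Jeffreys' prior, and Sweeting (2005) and Fraser (2011) studied data-dependent priors. Fraser's formula shows that in a stochastically monotone scalar model some data-dependent prior is exact. A lower bound must therefore rest on what the user can learn about the model.

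The modified likelihood root of Barndorff-Nielsen (1986) uses more than the observed likelihood, and Pierce and Peters (1994) and Pierce and Bellio (2017) discuss the resulting departure from the likelihood principle. These analyses concern particular procedures. We know of no earlier minimax bound on coverage error over all procedures that combine raw data with a summary likelihood, and no earlier use of the acceptance rate to improve the order of coverage.

Several of our tools are borrowed. The lower bound uses Le Cam's comparison of two mixtures, a nearly invariant prior as in the Hunt–Stein theorem, and Shavgulidze's quasi-invariant measures on diffeomorphisms (see Bogachev, 2010, Chapter 11). Ordering outcomes by their absolute probability goes back to Sterne (1954). Successive correction of coverage follows Withers (1983) and Hall and Martin (1988).

### 1.4 Notation and Outline

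The parameter space is $\mathcal P=[-1,1]$, and limits take values in $\mathcal P$. The data $X_1,\dots,X_n$ are real and IID, and $S_n$ is their mean. An average of values $T(X_i)$ fits this description if those values are taken as the data.

A *model* consists of densities $p_\nu$, indexed by their mean $\nu$, and an increasing $C^1$ *link* $\ell$. At $\theta$ the simulator samples from $p_{\ell(\theta)}$. A *problem* is a model together with a true value $\theta_0$. A class of problems is *regular* if, for a single constant $C$,

(A1) $|\partial_\nu^jp_\nu(x)|\le C\exp(-|x|/C)$ for $j=0,1,2$, all $x$, and all $\nu\in\ell(\mathcal P)$;

(A2) $1/C\le\ell'\le C$ and $|\theta_0|\le1-1/C$.

A procedure may know the class, but not the problem.

Let $\sigma(\nu)$ be the standard deviation of $p_\nu$. Put $\mu=\ell(\theta_0)$, $\sigma=\sigma(\mu)$, $\sigma'=\sigma'(\mu)$ and $\mathrm{se}_n=\sigma/\{\sqrt n\,\ell'(\theta_0)\}$. Let $\gamma$ and $\beta$ be the third and fourth standardized moments of $p_\mu$, and let $\hat\sigma$ and $\hat\gamma$ denote sample versions. The efficiency of $S_n$ is $e=1/(\sigma^2i)$, where $i$ is the Fisher information for $\nu$ in one observation at $\mu$. Define
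$$b=\tfrac12\sqrt{(\beta-\gamma^2-1)(1/e-1)},\qquad \Delta=\sigma'-\gamma/2. \tag{1}$$
We write $d_H$ for the $L^2$ distance between square roots of densities. It bounds the total variation distance.

Section 2 states the results, Section 3 works through Gaussian simulators, and Section 4 discusses scope. The lemmas and theorems are proved in the Appendix.

## 2. Establishing the Limits of ACC

We first explain the constant. The $n^{-1/2}$ term of an accurate confidence limit involves both $\gamma$ and $\sigma'$. The raw data reveal $\gamma$, whereas $\sigma'$ describes how the model changes away from the truth.

Let $Y=(X_1-\mu)/\sigma$, and write $\sigma$ times the score at $\mu$ as $Y+D$. Differentiating the first two moments of $p_\nu$ gives $ED=EDY=0$ and $2\sigma'=E\{Y^2(Y+D)\}$. Also $ED^2=1/e-1$. Hence
$$2\Delta=E\{D(Y^2-\gamma Y-1)\},\qquad\text{so that}\qquad|\Delta|\le b \tag{2}$$
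by the Cauchy–Schwarz inequality. If $e=1$, the law of the data determines $\sigma'$. Otherwise it leaves an interval of radius $b$. Our main theorem shows that the accepted draws do not resolve this uncertainty.

A lower bound must allow for the useless rule that reports $1$ with probability $\alpha$ and $-1$ otherwise, whose coverage is exact. We measure the *sharpness* of a limit on a class $\mathcal C$ by
$$\kappa=\inf_{\mathcal C}\ \liminf_{t\downarrow0}\ \liminf_{n\to\infty}\ t^{-1}P(\theta_0\le U_n<\theta_0+t\,\mathrm{se}_n).$$
This is the slope of its local power. Standard limits have $\kappa=\phi(z)$.

For the next two theorems, fix a law $P_0$ with density $p$ such that $\exp(\pm a_0x)p(x)$ have bounded variation on $\mathbb R$ for some $a_0>0$. Normal, uniform and exponential laws qualify. Fix $e_0\in(0,1)$, and let $b_0$ be the value of $b$ computed from $P_0$ and $e_0$. Since $P_0$ has a density, $b_0>0$.

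**Theorem 1:** *For every $\eta\in(0,b_0)$ and every integer $k\ge2$ there is a regular class $\mathcal C$ with the following properties. Its links are bounded in $C^k$, its true laws are within $\eta$ of $P_0$ in total variation, and all its problems have $e\ge e_0$ and $b\le b_0$. Every sequence of draw-based limits satisfies*
$$\liminf_{n\to\infty}\ \sqrt n\,\sup_{\mathcal C}|\mathrm{err}_n|\ \ge\ (b_0-\eta)\kappa-\eta .$$

No regularity is required of the procedure. For standard limits the right side tends to $\phi(z)b_0$ as $\eta\to0$.

### 2.1 Construction of Least Favorable Models

By an affine change of the data, assume that $P_0$ has mean zero and variance one. Let $\xi(x)=x^2-\gamma x-1$, which is orthogonal to $1$ and $x$ in $L^2(P_0)$. Approximating a suitable multiple of $\xi$, choose a smooth compactly supported $\rho$ with
$$E\rho^2<1/e_0-1,\qquad d:=\tfrac12E(\rho\xi)>b_0-\eta .$$
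Consider the densities proportional to $p(x)\exp\{ax+\tau\rho(x)\}$. Near the origin they can be indexed smoothly by their mean $\nu$ and by $\tau$. Denote them by $p_{\nu,\tau}$ and their standard deviations by $\sigma(\nu,\tau)$.

At the origin the score for $\nu$ is $x$, and the score for $\tau$ is the residual $\rho^\perp$ of $\rho$ after projection on $1$ and $x$. Hence $\partial_\tau\sigma(0,0)=d$. For each small $\mu$ we use the two families
$$\nu\mapsto p_{\nu,\,+(\nu-\mu)}\qquad\text{and}\qquad\nu\mapsto p_{\nu,\,-(\nu-\mu)} . \tag{3}$$
They satisfy (A1) and give the same law at $\nu=\mu$. For $\mu=0$ their efficiency there is $1/\{1+E(\rho^\perp)^2\}>e_0$. By continuity, $e\ge e_0$ and $b\le b_0$ for all small $\mu$.

**Lemma 1:** *For $(s,\nu,\tau)$ near the origin and large $n$, the mean of $n$ draws from $p_{\nu,\tau}$ has density*
$$\sqrt n\,A_n(s,\tau)\exp\{-n(\nu-s)^2V(s,\nu,\tau)/2\}$$
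*at $s$. Here $V$ is smooth and free of $n$, $V(s,s,\tau)=\sigma(s,\tau)^{-2}$, and $A_n\to(2\pi)^{-1/2}\sigma(s,\tau)^{-1}$ uniformly together with each derivative.*

The difference between the two families will be hidden by a random link. We write $\psi_*\Pi$ for the law of $\psi\circ g$ when $g$ has law $\Pi$.

**Lemma 2:** *For each $k\ge2$ there are a law $\Pi$ on $\{g\in C^k[-1,1]:\|g-\mathrm{id}\|_{C^k}\le1/4\}$ and a constant $K$ such that, for all smooth $\psi$,*
$$d_H(\psi_*\Pi,\Pi)\le K\|\psi-\mathrm{id}\|_{C^{k+2}[-2,2]} .$$

### 2.2 Selecting $r_n$ When the Link Is Known

Thornton and Xie (2017, Section 2.2) build $r_n$ from estimates of $\theta$ computed on subsets of the data. This presumes a way to convert summaries into parameter estimates, which in our setting amounts to knowing the link. Theorem 1 does not cover that case. For the quantiles of the ACC output, however, the same constant appears.

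**Theorem 2:** *For every $\eta\in(0,b_0)$ there is a regular class of two problems with true law $P_0$, efficiency at least $e_0$, and the same linear link, for which the following holds. Let $r_n$ be any proposal computed from the data and independent randomization. Suppose that in both problems the conditional law of $\sqrt n\{\ell(\theta_{\rm ACC})-S_n\}/\sigma$, for an accepted draw $\theta_{\rm ACC}$, converges weakly to $N(0,1)$ in probability. Let $U_{n,a}$ be the largest $a$-quantile of the output. Then, for every neighborhood $\mathcal A\subset(0,1)$ of $\alpha$,*
$$\liminf_{n\to\infty}\ \sqrt n\ \max_{\text{both problems}}\ \sup_{a\in\mathcal A}|P(\theta_0\le U_{n,a})-a|\ \ge\ (b_0-\eta)\phi(z).$$

The proposal may even use exact knowledge of $P_0$.

### 2.3 Attaining the Bounds

**Theorem 3:** *The following limits are standard, and the expansions hold uniformly on every regular class.*

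*(a) Let $\hat z=z+\hat\gamma/(6\sqrt n)$. The draw-based limit $U_n=\sup\{\theta:L_n(\theta)\ge\exp(-\hat z^2/2)\}$ has*
$$\mathrm{err}_n=-\phi(z)\Delta/\sqrt n+o(n^{-1/2}).$$

*(b) If the link is known, propose $\nu=\ell(\theta)$ with density proportional to $\exp\{-\hat\gamma\nu/(2\hat\sigma)\}$ on $\{\nu\in\ell(\mathcal P):|\nu-S_n|\le n^{-1/2}\log n\}$. The $\alpha$-quantile of the ACC output has*
$$\mathrm{err}_n=\phi(z)\Delta/\sqrt n+o(n^{-1/2}).$$

By (2), the constants in Theorems 1 and 2 are sharp. So is the linear dependence on $\kappa\in[0,\phi(z)]$: use (a) with probability $\kappa/\phi(z)$, and the useless rule otherwise.

### 2.4 Estimation with the Acceptance Rate

The number $f_n(s_{\rm obs};\theta_0)$ is the true density of $S_n$ evaluated at $S_n$. Its distribution depends only on the true law, which the raw data estimate. The maximum of the $s$-likelihood depends on the rest of the model, and dividing by it introduces $\Delta$. The remedy is to cut the $s$-likelihood at an absolute height chosen from the data. We set $\sup\emptyset=-1$.

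**Theorem 4:** *Fix $C$ and a positive integer $J$.*

*(a) There is a statistic $\hat c_n$, computed from the raw data alone, such that*
$$U_n=\sup\{\theta:f_n(s_{\rm obs};\theta)\ge\sqrt n\,\hat c_n\}$$
*is standard and has $\mathrm{err}_n=O(n^{-J})$, uniformly over all problems satisfying (A1) and (A2) with constant $C$.*

*(b) Over those problems in which $(p_\nu)$ is a natural exponential family, with unknown carrier and link, the same holds for a draw-based limit $\sup\{\theta:L_n(\theta)\ge\hat c_n'\}$.*

To first order, $\hat c_n$ equals $\phi(z)/\sigma$. Part (a) can be implemented from accept–reject counts with a polynomially small tolerance and polynomially many simulations, as we verify after its proof.

## 3. A Gaussian Example

Let $p_\nu=N\{\nu,\sigma^2(\nu)\}$. Then $\gamma=0$, $\beta=3$ and $1/e-1=2\sigma'^2$. Thus $b=|\Delta|=|\sigma'|$, and (2) holds with equality. If the standard deviation equals the mean, then $e=1/3$ and $b=1$. At $n=100$ and $\alpha=0.95$, the leading term $\phi(z)b/\sqrt n$ is about $0.010$, one fifth of the nominal tail probability.

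The value of the acceptance rate can be seen exactly here. For every link and variance function,
$$n^{-1/2}\,\hat\sigma f_n(S_n;\theta_0)\ \sim\ (\chi^2_{n-1}/n)^{1/2}\,\phi(Z),$$
where $Z\sim N(0,1)$ is independent of the chi-squared variable. Let $c_n$ be the $(1-\alpha)$-quantile of this law. Then $\{\theta:\hat\sigma f_n(s_{\rm obs};\theta)\ge\sqrt n\,c_n\}$ has coverage exactly $\alpha$ for every $n\ge2$. Computing this set requires $a_nq_n/r_n$, but neither the mean function nor the variance function.

## 4. Discussion

Sufficiency is irrelevant to the coverage of ACC at first order. In our setting, the efficiency of the summary determines the best worst-case coverage at the next order. The loss arises when the output is normalized to a probability distribution, and counting the rejections recovers it.

The bounds are worst-case statements. They do not conflict with exact results for a user who knows a pivot. They also concern each tail separately, and the two tail errors of an interval may cancel.

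We have treated one parameter, one averaged summary, light tails and vanishing tolerance. Regression adjustment uses the simulated summaries themselves and lies outside Definition 1. Theorem 4 establishes attainable orders, and its construction is not tuned for small samples. With nuisance parameters, the best use of the acceptance rate for a single component remains open.

## Appendix

We use the classical Edgeworth expansions (Feller, 1971, Sections XVI.2 and XVI.4) in the following form. For each $K$, the standardized mean of $n$ draws from a density bounded by $C\exp(-|x|/C)$ has density
$$\tilde g_n(x)+O(n^{-K}),\qquad \tilde g_n(x)=\phi(x)\Big\{1+\sum_{1\le j<2K}n^{-j/2}\pi_j(x)\Big\}, \tag{4}$$
and distribution function $\int_{-\infty}^x\tilde g_n+O(n^{-K})$, uniformly in $x$. The $\pi_j$ are polynomials in $x$ and the standardized moments, with $\pi_1=\gamma(x^3-3x)/6$. The remainders depend only on bounds for the standardized moments and, for the characteristic function $\varphi$, on $\int|\varphi|^2$ and $\sup_{|y|\ge\delta}|\varphi(y)|<1$. The envelope controls all of these, so (4) is uniform under (A1).

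**Proof of Lemma 1.** For fixed $\tau$, the densities $p_{\nu,\tau}$ form a natural exponential family. The density of the mean at $s$ is therefore its value under $p_{s,\tau}$ multiplied by $\exp\{-n\,\mathrm{KL}(p_{s,\tau}\|p_{\nu,\tau})\}$. The divergence is smooth, vanishes to second order at $\nu=s$, and has second derivative $\sigma(s,\tau)^{-2}$ there. This defines $V$.

Let $\varphi(y;s,\tau)$ be the characteristic function of $p_{s,\tau}$ after centering. Then
$$A_n=(2\pi)^{-1}\int\varphi(y/\sqrt n;s,\tau)^n\,dy .$$
Uniformly on a compact neighborhood of the origin, $|\varphi(y)|\le(1+cy^2)^{-1/2}$ for some $c>0$. This follows from the variance for small $y$, from bounded variation for large $y$, and from compactness in between.

Since $\varphi(0)=1$ and $\varphi'(0)=0$ identically, each derivative of $\varphi$ of order $j\ge1$ in $(s,\tau)$ is $O\{y^2(1+|y|)^j\}$. Derivatives of order $j$ of the integrand are thus
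$$O\{(1+|y|)^{3j}(1+cy^2/n)^{-(n-j)/2}\},$$
which has an integrable majorant for large $n$. For fixed $y$, the integrand converges to $\exp\{-\sigma(s,\tau)^2y^2/2\}$ uniformly with each derivative. Dominated convergence completes the proof. ∎

**Proof of Lemma 2.** Put $u=\log g'$ and $Y=(g,u,u',\dots,u^{(k-1)})$. Define a law $W$ for $g$ by taking $Y(-1)$ standard normal and letting $u^{(k-1)}$ continue as a Brownian motion. Let $Y^0$ be the path of the identity function, and set
$$\zeta(g)=(\epsilon_0-\sup|Y-Y^0|)_+,\qquad d\Pi=\zeta^2\,dW\Big/\int\zeta^2\,dW .$$
Brownian small balls have positive probability, so the denominator is positive. For small $\epsilon_0$, $\Pi$ has the required support.

Let $\delta=\|\psi-\mathrm{id}\|_{C^{k+2}}$. As $d_H\le\sqrt2$, we may assume that $\delta$ is small. Extend $\psi$ to a diffeomorphism of $\mathbb R$ within $O(\delta)$ of the identity in $C^{k+2}$. Replacing $g$ by $\psi\circ g$ replaces $u$ by $u+\log\psi'(g)$.

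By the chain rule, the new state is $\Gamma(Y)$ for a triangular diffeomorphism $\Gamma$ of $\mathbb R^{k+1}$, and $\Gamma-\mathrm{id}=O(\delta)$ in $C^1$ on bounded sets. The last coordinate of the new state is a Brownian motion with drift $(d/d\theta)^k\log\psi'(g)$. This drift involves only $g,\dots,g^{(k)}$. It is therefore a locally Lipschitz function of the state, and it is $O(\delta)$ on bounded sets.

Let $\mathcal B=\{\sup|Y-Y^0|<2\epsilon_0\}$. Truncate the drift outside a bounded set, which does not change the law on $\mathcal B$. By Girsanov's theorem, $\psi_*W$ has a density $D$ with respect to $W$ on $\mathcal B$. It is the product of an initial density ratio $1+O(\delta)$ and an exponential martingale with integrand $O(\delta)$. Hence $\int_{\mathcal B}(\sqrt D-1)^2\,dW=O(\delta^2)$.

Up to a common constant, the root densities of $\psi_*\Pi$ and $\Pi$ are $\zeta(\psi^{-1}\circ g)\sqrt D$ and $\zeta(g)$. Both vanish outside $\mathcal B$, and $\zeta(\psi^{-1}\circ g)-\zeta(g)=O(\delta)$ uniformly. The bound follows. ∎

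**Proof of Theorem 1.** Put $d_*=b_0-\eta$. We work with $|s|,|\nu|,|\mu|\le\delta_0$ and $|\tau|\le2\delta_0$. Choose $\delta_0\le1$ so small that the conclusions of Section 2.1 hold, each $p_{\mu,0}$ is within $\eta$ of $P_0$, $\partial_\tau\sigma>d_*$, and $V$ and $\sigma$ lie in $[1/2,2]$.

*Step 1: The signed root.* Define
$$\chi^\pm(\nu;s,\mu)=(\nu-s)\,V\{s,\nu,\pm(\nu-\mu)\}^{1/2}.$$
After shrinking $\delta_0$, its derivative in $\nu$ lies in $[1/2,2]$. Let $|s|\le\delta_0/2$ and use $y=\chi^\pm(\nu;s,\mu)$ as a coordinate. By Lemma 1, the negative log $s$-likelihood of (3) is, up to a constant,
$$ny^2/2+B_n(y),\qquad B_n=-\log A_n\{s,\pm(\nu-\mu)\}.$$
Each derivative of $B_n$ is bounded uniformly for large $n$. Since $d\nu/dy=\sigma\{s,\pm(s-\mu)\}$ at $y=0$, we have $B_n'(0)\to\pm\partial_\tau\sigma\{s,\pm(s-\mu)\}$ uniformly.

The minimizer satisfies $\hat y=-B_n'(\hat y)/n$. By Taylor's formula, the $s$-likelihood is proportional to $\exp\{-n(\chi_n^\pm)^2/2\}$, where
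$$\chi_n^\pm=(y-\hat y)\Big[1+\frac2n\int_0^1(1-t)B_n''\{\hat y+t(y-\hat y)\}\,dt\Big]^{1/2}.$$
As a function of $\nu$, $\chi_n^\pm=\chi^\pm+O(1/n)$ in $C^{k+2}$.

Now take $s=S_n$ and let $G=\{|S_n-\mu|\le n^{-1/2}\log n\}$. By Bernstein's inequality, $G^c$ has probability smaller than every power of $1/n$. On $G$ put
$$w=\sqrt n\,\chi^\pm(\mu;S_n,\mu),\qquad w^\pm=\sqrt n\,\chi_n^\pm(\mu;S_n,\mu).$$
Note that $w$ does not depend on the sign, and that $w^\pm=\{w+B_n'(\hat y)/\sqrt n\}\{1+O(1/n)\}$. For large $n$, therefore,
$$w^-\le w-d_*/\sqrt n,\qquad w^+\ge w+d_*/\sqrt n,\qquad w^\pm-w=O(n^{-1/2}). \tag{5}$$

*Step 2: The class.* Constants $h\le\delta_0/16$ and $T$ will be chosen in Step 3. Draw independently:

- $\mu$, uniform on $[-\delta_0/4,\delta_0/4]$;
- $g$, from the law $\Pi$ of Lemma 2;
- $\lambda=h\exp(-t)$, where $t$ has density $(2/T)\sin^2(\pi t/T)$ on $[0,T]$.

For each sign, take the family (3) with
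$$\ell=\chi^\pm(\cdot\,;\mu,\mu)^{-1}\circ(\lambda g),\qquad\theta_0=g^{-1}(0).$$
Then $\ell(\theta_0)=\mu$ and $|\theta_0|\le1/4$. These problems form a regular class $\mathcal C$ with the stated properties. Under either sign, the data $X$ are IID from $p_{\mu,0}$, and $(\mu,X)$ is independent of $(\lambda,g)$.

On $G$, the function $L_n$ is proportional to $\exp(-nR^2/2)$, where $R$ is the increasing function
$$R=\psi^\pm\circ(\lambda g),\qquad\psi^\pm=\chi_n^\pm(\cdot\,;S_n,\mu)\circ\chi^\pm(\cdot\,;\mu,\mu)^{-1}.$$
We may thus regard $U_n$ as a function of $X$, $R$ and its randomization. Off $G$, set $R=\lambda g$ and $w=w^\pm=0$. This alters coverage by less than any power of $1/n$.

Let $\mathbb P^\pm$ be the joint law of $\mu$, $X$, $R$ and the randomization. Let $\Lambda$ be the law of $\lambda g$. Let $\mathbb Q$ be the joint law in which $R$ is instead drawn from $\Lambda$ independently of everything else.

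*Step 3: Distances between the laws.* Put $\delta=|S_n-\mu|+1/n$. On $G$, both $\psi^-$ and $\omega=(\psi^-)^{-1}\circ\psi^+$ are within $C_1\delta$ of the identity in $C^{k+2}[-\delta_0/8,\delta_0/8]$. Let $\psi$ be either map and put $a=\psi'(0)$. Write $\psi(\lambda u)=a\lambda\psi_\lambda(u)$. Taylor's theorem gives
$$\|\psi_\lambda-\mathrm{id}\|_{C^{k+2}[-2,2]}=O\{\lambda\delta+|\psi(0)|/\lambda\}.$$
Lemma 2, applied conditionally on $\lambda$, bounds the distance between the laws of $\psi\circ(\lambda g)$ and $a\lambda g$. The distance between the laws of $a\lambda g$ and $\lambda g$ is at most $\pi|\log a|/T$, because the root density of $t$ has derivative of $L^2$ norm $\pi/T$. Thus
$$d_H(\psi_*\Lambda,\Lambda)\le C_2\{(h+1/T)\delta+|\psi(0)|\exp(T)/h\}, \tag{6}$$
with $C_2$ free of $h$ and $T$. Fix $h$ and $T$ so that $C_2(h+1/T)\le\eta$.

By (5), $\psi^+(0)-\psi^-(0)=(w^+-w^-)/\sqrt n=O(1/n)$, so $\omega(0)=O(1/n)$. Also $d_H(\psi^+_*\Lambda,\psi^-_*\Lambda)\le d_H(\omega_*\Lambda,\Lambda)$. Apply (6) to $\omega$ and to $\psi^-$, and average the squares over $(\mu,X)$ using $E(S_n-\mu)^2\le4/n$. This gives
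$$d_H(\mathbb P^+,\mathbb P^-)\le2\eta/\sqrt n+O(1/n),\qquad d_H(\mathbb P^-,\mathbb Q)=O(n^{-1/2}). \tag{7}$$

*Step 4: The two coverages differ.* Let $c=\sqrt n\,R(U_n)$. This is the same function of $X$, $R$ and the randomization under both signs. On $G$, the limit covers $\theta_0$ exactly when $w^\pm\le c$. Put $F=G\cap\{|w-c|<d_*/\sqrt n\}$. By (5) and (7),
$$2\sup_{\mathcal C}|\mathrm{err}_n|\ge\mathbb P^-(w^-\le c)-\mathbb P^+(w^+\le c)-O(1/n)\ge\mathbb P^-(F)-\frac{2\eta}{\sqrt n}-O(1/n). \tag{8}$$

Under $\mathbb Q$, condition on $X$, $R$ and the randomization, which fixes $c$. With probability tending to one, $|S_n|\le\delta_0/4-n^{-1/4}$. On that event, the conditional density of $\mu$ on its range is proportional to
$$\exp\{-n(\mu-S_n)^2V(S_n,\mu,0)/2\},$$
which equals $\exp(-w^2/2)$ on $G$. The conditional mass of $G^c$ tends to zero. On $G$ we have $dw/d\mu=\sqrt n\{1+o(1)\}/\sigma(S_n,0)$. Hence the conditional law of $w$, restricted to $G$, has a density converging uniformly to $\phi$. It follows that
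$$\sqrt n\,\mathbb Q(F)\ge2d_*E_{\mathbb Q}\phi(c)-o(1).$$
By (7), $\mathbb P^-(F)^{1/2}\ge\mathbb Q(F)^{1/2}-O(n^{-1/2})$, so the same lower bound holds for $\sqrt n\,\mathbb P^-(F)$. Then (8) yields
$$\liminf\sqrt n\sup_{\mathcal C}|\mathrm{err}_n|\ge d_*\liminf E_{\mathbb Q}\phi(c)-\eta .$$

*Step 5: Sharpness.* Fix $t>0$. Uniformly on $G$, we have $\sqrt n\,R(\theta_0+t\,\mathrm{se}_n)=w+t+o(1)$. By (7) and the density convergence in Step 4, the average of $P(\theta_0\le U_n<\theta_0+t\,\mathrm{se}_n)$ over the problems with negative sign is
$$E_{\mathbb Q}\{\Phi(c)-\Phi(c-t)\}+o(1)\le tE_{\mathbb Q}\phi(c)+t^2+o(1).$$
Divide by $t$ and apply Fatou's lemma, first as $n\to\infty$ and then along a sequence $t\downarrow0$. This gives $\kappa\le\liminf E_{\mathbb Q}\phi(c)$. ∎

**Proof of Theorem 2.** Use (3) with $\mu=0$, $\ell(\theta)=\delta_0\theta$ and $\theta_0=0$. The data and the proposal can be taken to be the same in both problems. We discard the exponentially unlikely event $|S_n|>\delta_0$. Put $v=\sqrt n\,\nu$ and $Z=\sqrt n\,S_n$. Lemma 1 and the mean value theorem in $\tau$ give
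$$D(v):=\sqrt n\log(f_n^+/f_n^-)=2v\{a_1(v-Z)^2-a_2\}.$$
Here $a_1$ and $a_2$ are values of $-\partial_\tau V/2$ and $-\partial_\tau\log A_n$. For small $\delta_0$ and large $n$, both lie in $[d/2,2d]$. Both tend to $d$ when $v$ and $Z$ are bounded. The expression in braces can be negative only if $|v-Z|\le2$. Hence, over the whole parameter space,
$$\mathrm{sign}(v)D(v)\ge-4d(|Z|+2). \tag{9}$$

Let $E^\pm$ denote expectation under the two output laws, and let $H^\pm$ be the masses they give to $\{v<0\}$. Then $\theta_0\le U_{n,a}$ exactly when $H^\pm\le a$. The two output laws are equivalent, so if either mass is $0$ or $1$ then $H^+=H^-$. Otherwise, by Jensen's inequality,
$$\begin{aligned}\sqrt n(\mathrm{logit}\,H^--\mathrm{logit}\,H^+)&=\sqrt n\log E^-\{\exp(D/\sqrt n)\mid v\ge0\}+\sqrt n\log E^+\{\exp(-D/\sqrt n)\mid v<0\}\\&\ge E^-(D\mid v\ge0)+E^+(-D\mid v<0).\end{aligned}$$
By (9), this is at least $-8d(|Z|+2)$.

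Integration by parts shows that $|v|\{(v-Z)^2-1\}\phi(v-Z)$ integrates to $\phi(Z)$ over each half-line. The assumed weak convergence, with (9) and the portmanteau theorem, therefore gives the further lower bound
$$2d\,\phi(Z)/\{\Phi(Z)\Phi(-Z)\}-o_p(1).$$

Let $F$ be a smooth distribution function whose density has compact support in $\mathcal A$. Then $F(H^-)-F(H^+)$ equals the difference of logits times a bounded nonnegative factor. That factor is $F'\{\Phi(-Z)\}\Phi(Z)\Phi(-Z)+o_p(1)$. As $|Z|$ is uniformly integrable, Fatou's lemma gives
$$\liminf\sqrt n\,E\{F(H^-)-F(H^+)\}\ge2d\int F'(a)\,\phi\{\Phi^{-1}(a)\}\,da .$$
The expectation on the left equals $\int F'(a)\{P(H^+\le a)-P(H^-\le a)\}\,da$, which is at most twice the largest coverage error on $\mathcal A$. Let $F'$ concentrate at $\alpha$, and recall that $d>b_0-\eta$. ∎

**Proof of Theorem 3.** By moment inequalities, $S_n$, $\hat\sigma$ and $\hat\gamma$ are within $n^{-2/5}$ of their targets outside an event of probability $O(1/n)$. The limits may be defined arbitrarily on that event, which we discard. Put $s=S_n$, $u=\sqrt n(\nu-s)/\sigma(s)$ and $\omega=\sigma'-\gamma/6$.

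Insert $\sigma(\nu)/\sigma(s)=1+\sigma'(s)u/\sqrt n+O(u^2/n)$ into (4). Uniformly over the parameter space,
$$n^{-1/2}\sigma(s)f_n(s;\theta)=\phi(u)\{1+n^{-1/2}(\omega u^3-\Delta u)\}+O(n^{-9/10}). \tag{10}$$
For $|u|\le\log n$ this is Taylor's theorem, and for larger $|u|$ both the left side and the leading term are $O(1/n)$.

The supremum of (10) is $\phi(0)+O(n^{-9/10})$. For (a), solve for the upper crossing of the threshold, where $\phi'(z)\ne0$. For (b), multiply (10) by the proposal factor $1-\gamma u/(2\sqrt n)+O(n^{-9/10}\log n)$, and integrate. The two limits correspond to
$$\hat u=z+n^{-1/2}(\omega z^2+\gamma/6\mp\Delta)+O(n^{-4/5}),$$
with the upper sign for (a) and the lower sign for (b). In particular, both are standard.

Let $W=\sqrt n(\mu-s)/\sigma$. Since $\sigma(s)/\sigma=1-\sigma'W/\sqrt n+O(n^{-4/5})$, coverage is equivalent to
$$W\le z+n^{-1/2}\{-\gamma(z^2-1)/6\mp\Delta\}+O(n^{-4/5}).$$
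By (4), $P(W\le x)=\Phi(x)+\phi(x)\gamma(x^2-1)/(6\sqrt n)+O(1/n)$. The skewness terms cancel, and the result follows. ∎

**Proof of Theorem 4.** (a) Take $K=2J$ in (4). Let $m=(m_1,m_2,\dots)$ be the raw moments of the true law, of which only finitely many will be used. Write $\tilde g_n(x;m)$ to show the dependence on them. Put $Z=\sqrt n(S_n-\mu)/\sigma$ and $c_0(m)=\phi(z)/\sigma$.

*Step 1: Coverage depends only on the true law.* Consider a threshold $c$ with $\sigma c\in[\phi(2z),\phi(z/2)]$. For large $n$, the equation $\tilde g_n(-t;m)=\sigma c$ has a unique solution $t=t_n(m,c)$ in $[z/4,4z]$.

Assume $|Z|\le\log n$, which fails with probability $O(n^{-K})$, and let $v=\sqrt n(\nu-\mu)/\sigma$. By (4) and (A1),
$$\sigma n^{-1/2}f_n(S_n;\theta)=F_n(v)+O(n^{-K}),$$
where $F_n$ is the Edgeworth approximation under $p_\nu$. It satisfies $F_n(0)=\tilde g_n(Z;m)$. Also $F_n(v)-\phi(v-Z)\to0$ uniformly, and in $C^1$ on $|v-Z|\le5z$.

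The limit covers exactly when the threshold is reached at some $v\ge0$. For large $n$, this happens if $Z\ge-z/4$ and fails if $Z\le-4z$. Between these values, $F_n$ decreases on $[0,Z+5z]$ and stays below $\phi(3z)$ thereafter. So coverage is equivalent to
$$Z\ge-t_n(m,c)+O(n^{-K}). \tag{11}$$

*Step 2: Conditioning on a subsample.* Let $\hat m$ be the sample moments of the first $M=\lfloor\sqrt n\rfloor$ observations. Our threshold will depend only on $\hat m$. We have
$$Z=\frac{M(\hat m_1-m_1)}{\sigma\sqrt n}+(1-M/n)^{1/2}Z',$$
where $Z'$ is the standardized mean of the other observations. Apply (4) to $Z'$. Given $\hat m$, the probability of (11) is $\Gamma_n(m,\hat m_1,c)+O(n^{-K})$, where
$$\Gamma_n=\int_{x_n}^\infty\tilde g_{n-M}(x;m)\,dx,\qquad x_n=-\frac{t_n(m,c)+M(\hat m_1-m_1)/(\sigma\sqrt n)}{(1-M/n)^{1/2}} .$$

Call a sequence of functions *tame* if it depends on finitely many moments and each derivative, including order zero, is bounded uniformly for large $n$. The bounds are required on a fixed neighborhood of the relevant set of arguments, namely $m$ allowed by (A1), $\hat m=m$ and $c=c_0(m)$. That set has compact closure, with $\sigma$ bounded away from zero.

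By the implicit function theorem, and because $M/\sqrt n\le1$, the sequence $\Gamma_n$ is tame. So is $M[\Gamma_n\{m,m_1,c_0(m)\}-\alpha]$. The derivative $\dot\Gamma_n(m)=\partial_c\Gamma_n\{m,m_1,c_0(m)\}$ tends to $-\sigma/z$, so $1/\dot\Gamma_n$ is tame as well.

For any tame $h_n$,
$$Eh_n(m,\hat m)=h_n(m,m)+M^{-1}\tilde h_n(m)+O(M^{-K}),\qquad\tilde h_n\text{ tame}. \tag{12}$$
To see this, expand $h_n$ in $\hat m-m$ with a remainder of order $2K$. The central moments of $\hat m$ of order $j\ge2$ are polynomials in $m$ and $1/M$ divisible by $M^{-\lceil j/2\rceil}$. The event that $\hat m$ leaves a fixed neighborhood of $m$ has probability $O(M^{-K})$ and is discarded throughout. The threshold may be set arbitrarily where its formula is undefined.

*Step 3: Successive correction.* Suppose that $M(c_n-c_0)$ is tame, and that the threshold $c_n(\hat m)$ gives coverage
$$\alpha+M^{-j}u_n(m)+O(M^{-K})$$
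with $u_n$ tame. By (12), this holds for $c_n=c_0$ and $j=1$.

Replace $c_n$ by $c_n-M^{-j}u_n/\dot\Gamma_n$. This changes $\Gamma_n\{m,\hat m_1,c_n(\hat m)\}$ by $M^{-j}h_n(m,\hat m)$, where both $h_n$ and $M\{h_n(m,m)+u_n(m)\}$ are tame. By (12), the displayed expansion now holds with $j+1$ in place of $j$.

On reaching $j=K$, set $\hat c_n=c_n(\hat m)$. The error is $O(M^{-K})=O(n^{-J})$. Since $\hat c_n\to c_0(m)$ in probability, the limit lies at $v=Z+z+o_p(1)$ and is standard.

(b) In a natural exponential family, $L_n=\exp\{-n\,\mathrm{KL}(p_{S_n}\|p_\nu)\}$ whenever $S_n\in\ell(\mathcal P)$. This function is unimodal with peak at $\nu=S_n$. At $\nu=\mu$, the divergence is the Legendre transform of the cumulant generating function of the true law. By (A1), each derivative of this transform is uniformly bounded near $\mu$. For bounded $Z$, therefore,
$$L_n(\theta_0)=\exp\Big\{-Z^2/2+\sum_{1\le j<2K}n^{-j/2}l_j(m)Z^{j+2}\Big\}+O(n^{-K}),$$
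where the $l_j$ are polynomials in the standardized moments. Use this expression to define $t_n$, and take $c_0=\exp(-z^2/2)$. Then (11) holds for $c$ near $c_0$, and $\dot\Gamma_n\to-1/(z\sqrt{2\pi})$. Steps 2 and 3 apply unchanged. ∎

*Finite simulation.* Step 1 uses $n^{-1/2}f_n(s_{\rm obs};\cdot)$ only up to a uniform error $O(n^{-K})$. By (A1) and (A2), its Edgeworth approximation is Lipschitz in $(s,\theta)$ with constant $O(\sqrt n)$. Take both the tolerance and the mesh of a grid on $\mathcal P$ to be $n^{-K-1}$. At each grid point, divide the acceptance frequency by $2\varepsilon\sqrt n$, and interpolate linearly. By Hoeffding's inequality and a union bound, polynomially many runs give the required accuracy outside an event of probability $O(n^{-K})$.

## References

Barndorff-Nielsen, O. E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika* **73**, 307–322.

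Bogachev, V. I. (2010). *Differentiable Measures and the Malliavin Calculus*. American Mathematical Society.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II, 2nd edition. Wiley.

Fraser, D. A. S. (2011). Is Bayes posterior just quick and dirty confidence? *Statistical Science* **26**, 299–316.

Frazier, D. T., Martin, G. M., Robert, C. P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* **105**, 593–607.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75**, 661–671.

Li, W. and Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika* **105**, 301–318.

Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. *Journal of the Royal Statistical Society, Series B* **20**, 102–107.

Pierce, D. A. and Bellio, R. (2017). Modern likelihood-frequentist inference. *International Statistical Review* **85**, 519–541.

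Pierce, D. A. and Peters, D. (1994). Higher-order asymptotics and the likelihood principle: One-parameter models. *Biometrika* **81**, 1–10.

Sterne, T. E. (1954). Some remarks on confidence or fiducial limits. *Biometrika* **41**, 275–278.

Sweeting, T. J. (2005). On the implementation of local probability matching priors for interest parameters. *Biometrika* **92**, 47–57.

Thornton, S., Li, W., and Xie, M. (2022). Approximate confidence distribution computing. *arXiv:2206.01707*.

Thornton, S. and Xie, M. (2017). Approximate confidence distribution computing: An effective likelihood-free method with statistical guarantees. *arXiv:1705.10347*, early version.

Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *Journal of the Royal Statistical Society, Series B* **25**, 318–329.

Withers, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. *The Annals of Statistics* **11**, 577–587.

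Xie, M. and Singh, K. (2013). Confidence distribution, the frequentist distribution estimator of a parameter: A review. *International Statistical Review* **81**, 3–39.
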